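\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathrm{V}}
\newcommand{\Hm}{\mathsf{H}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Bias}{\mathrm{Bias}}
\newcommand{\Noise}{\mathrm{Noise}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[The Actual SFO Complexity of a Nonconvex Problem]
{The Actual Stochastic First-order Oracle Complexity and Critical Batch Size
of a Nonconvex Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In experiments, the number of steps needed for training with batch size $b$ is close to $K_{\min}+N_{\min}/b$. For nonquadratic losses, the usual explanation is to minimize a bound that need not be tight on the problem being solved. We determine the actual number of steps. For every loss that satisfies a sector condition, convex or not, we show that the average excess loss of mini-batch stochastic gradient descent, with momentum and a fixed preconditioner, is within a constant factor of an explicit Moreau-envelope formula. The constant depends only on the sector constant, and not on the dimension, conditioning, noise, or length of training. Conversely, such a formula can hold uniformly only under the sector condition. The formula yields the empirical law on each individual problem, up to constant factors in the number of steps and in the precision, and it locates the batch size that minimizes the actual stochastic first-order oracle (SFO) complexity. We also give lower bounds for adaptive methods and show that, on convex problems, Nesterov momentum attains the same SFO complexity with much larger batches.
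\end{abstract}

\maketitle

\section{Introduction}
\subsection{Background}
Let $K(b)$ be the number of steps that an optimizer with batch size $b$ needs to reach a given precision. Its stochastic first-order oracle (SFO) complexity is $K(b)b$. Across many workloads, $K(b)$ first falls like $1/b$ and then levels off, and momentum postpones the transition \cite{shallue,zhang19}. McCandlish et al.\ \cite{mccandlish} summarized such measurements by the law
\begin{equation}\label{law}
K(b)\approx K_{\min}+\frac{N_{\min}}{b}
\end{equation}
and called $N_{\min}/K_{\min}$ the critical batch size.

Theoretical accounts of \eqref{law} are of two kinds. The first treats a large class of losses and optimizes a convergence bound over $b$ \cite{gower,iiduka,imaizumi}. Even a bound that is exact in the worst case can be far from the truth on a given problem.

The second treats individual problems in models whose dynamics can be computed. For quadratic losses, there are sharp risk bounds \cite{jain,zou}, critical batch sizes \cite{ma,zhang19,zhang25}, comparisons of schedules \cite{seesaw}, and analyses of momentum \cite{morwani,wang}. These rest on a linear recursion for the second moment of the iterates. Wu et al.\ \cite{wu} obtained matching bounds for the GLM-tron method on a ReLU neuron with symmetric data by comparison with that recursion. For generalized linear models with Gaussian data, the high-dimensional limit is known \cite{collins}. We know of no dimension-free matching bounds for stochastic gradient descent (SGD) that hold on every problem in a general nonconvex class.

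\subsection{Motivation}
Our starting point is the paper of Iiduka \cite{iiduka}, which defines the critical batch size as a minimizer of $K(b)b$. Progress is measured there by the time average $\V$ of $\E[(\theta_k-\theta)^\top\nabla L(\theta_k)]$, where $L$ is the loss and $\theta_k$ is the iterate. The paper bounds $\V$ from above and, under further assumptions on the trajectory, from below. Each bound has its own critical batch size. It concludes that an actual critical batch size exists \emph{provided that the two bounds fit the actual complexity}.

This proviso is the main difficulty. The constants in the two bounds are different, and both involve the distance from the initial point to a solution. In high dimension, most of that distance can lie in directions that barely affect the loss. Part of the gradient noise can be harmless for the same reason. Bounds that fit must identify which parts of the initial error and of the noise matter at a given time, and a nonconvex loss has no fixed Hessian whose spectrum would identify them.

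\subsection{Goal}
Our goal is to find bounds that fit, and to determine for which losses they exist. With learning rate $\alpha$, we prove that
\begin{equation}\label{summary}
\V\ \text{ is within a constant factor of }\ \max\{\Bias(\alpha K),\Noise(\alpha K,Kb)\}
\end{equation}
(Theorem \ref{thm:main}). The two functions are computed from the loss, the initial point, and the sample gradients at a minimizer. They do not involve the trajectory. Apart from standard growth conditions, the only hypothesis is a sector condition, which is also necessary (Theorem \ref{thm:converse}).

From \eqref{summary}, we obtain \eqref{law} with explicit $K_{\min}$ and $N_{\min}$ (Theorem \ref{thm:tuned}). For a fixed learning rate, we locate the minimizer of the actual SFO complexity (Theorem \ref{thm:fixed}). Theorems \ref{thm:adaptive} and \ref{thm:nesterov} treat adaptive methods and acceleration.

Two arguments replace the second-moment recursion. For the upper bound, we split the accumulated noise into a part of small loss and a part of small norm, and we use the conditional expectations of the first part as a moving comparison point. For the lower bound, we use a \emph{future iterate} as the comparison point. This shows that a run with small $\V$ itself produces such a splitting. With a fixed comparison point, the first argument is the classical one \cite{nem}, and the splitting is a form of the $K$-functional of interpolation theory \cite{bergh}.

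\section{Nonconvex Optimization and Deep Learning Optimizers}
\subsection{Nonconvex optimization}
Let $L\colon\mathbb{R}^d\to\mathbb{R}$ be continuously differentiable, let $\nabla L(\theta^\star)=0$, and define
\[
v(\theta):=\ip{\nabla L(\theta)}{\theta-\theta^\star}.
\]
Fix a symmetric positive-definite matrix $\Hm$ and write $\|u\|_{\Hm}^2:=u^\top\Hm u$. The oracle returns $\G_\xi(\theta)$, a measurable function of $\theta$ and a random sample $\xi$. We assume the following for all $\theta,\theta'\in\mathbb{R}^d$.
\begin{enumerate}
\item[(S1)] $\E[\G_\xi(\theta)]=\nabla L(\theta)$ and $\sigma^2:=\E\|\G_\xi(\theta^\star)\|_{\Hm^{-1}}^2<\infty$.
\item[(S2)] For constants $\lambda>0$ and $\rho\ge0$,
\[
\|\nabla L(\theta)\|_{\Hm^{-1}}^2\le\lambda v(\theta),\qquad
\E\|\G_\xi(\theta)-\G_\xi(\theta^\star)-\nabla L(\theta)\|_{\Hm^{-1}}^2\le\rho v(\theta).
\]
\item[(S3)] (Sector condition.) For a constant $\kappa\ge1$,
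\[
|\ip{\nabla L(\theta)}{\theta'-\theta^\star}|\le\tfrac12v(\theta)+\kappa v(\theta').
\]
\end{enumerate}
Condition (S2) is a form of expected smoothness \cite{gower}. Condition (S3) resembles the angle-boundedness of Br\'ezis and Browder \cite{brezis}, but it does not require $\nabla L$ to be monotone. It is invariant under linear changes of variables, and every convex quadratic satisfies it with $\kappa=1$, however badly conditioned. Section \ref{sec:examples} gives nonconvex examples.

Under these conditions, $v$ is within a factor depending only on $\kappa$ of $L-L(\theta^\star)$ (Lemma \ref{lem:phi}). Our results therefore apply to the excess loss as well.

\subsection{Deep learning optimizers}
At step $k$, let $\nabla L_{B_k}(\theta_k)$ be the mean of $\G_\xi(\theta_k)$ over a batch of $b$ fresh independent samples. Starting from a given $\theta_0$ and $m_{-1}=0$, set
\begin{equation}\label{alg}
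m_k=\beta m_{k-1}+(1-\beta)\nabla L_{B_k}(\theta_k),\qquad
\theta_{k+1}=\theta_k-\alpha\Hm^{-1}m_k,
\end{equation}
where $\alpha>0$ and $\beta\in[0,1)$. This is \cite[Algorithm 1]{iiduka} with a fixed preconditioner and no bias correction. We call $(\alpha,\beta,b)$ \emph{admissible} if
\begin{equation}\label{adm}
\alpha\left(\frac{\lambda}{1-\beta}+\frac{\rho}{b}\right)\le\frac1{16}.
\end{equation}
For SGD on Gaussian least squares, this is the mean-square stability range up to a constant factor. The performance measure is that of \cite{iiduka}, evaluated at $\theta^\star$ and indexed from zero:
\[
\V:=\frac1K\sum_{k=0}^{K-1}\E[v(\theta_k)].
\]
For methods with varying learning rates $\alpha_k$ of total $t$, we use
\begin{equation}\label{weighted}
\V:=\frac1t\,\E\sum_k\alpha_kv(\theta_k).
\end{equation}

\section{Main Results}
Following the idea of the Fitzpatrick function \cite{fitz}, we associate with $L$ a convex function and its Moreau envelopes:
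\begin{align*}
\Phi(u)&:=\sup_{\theta}\{2|\ip{\nabla L(\theta)}{u}|-v(\theta)\},\\
\Phi_t(u)&:=\min_a\left\{\Phi(a)+\frac{\|u-a\|_{\Hm}^2}{t}\right\}\qquad(t>0).
\end{align*}
We have $v(\theta^\star+u)\le\Phi(u)\le2\kappa v(\theta^\star+u)$, so $v$ can replace $\Phi$ in calculations. Let $\bar\zeta_N$ be the mean of $N$ independent copies of $\G_\xi(\theta^\star)$, and define
\begin{gather*}
\Bias(t):=\Phi_t(\theta_0-\theta^\star),\qquad
\Noise(t,N):=\E\,\Phi_t(t\Hm^{-1}\bar\zeta_N),\\
\Err(t,N):=\max\{\Bias(t),\Noise(t,N)\}.
\end{gather*}
Except in Theorem \ref{thm:converse}, we assume (S1)--(S3), and $C$ is a sufficiently large constant that depends only on $\kappa$. All proofs are in the Appendix.

\subsection{Lower and upper bounds of $\V$}
\begin{thm}\label{thm:main}
For all admissible $(\alpha,\beta,b)$ and all $K\ge2/(1-\beta)$, the method \eqref{alg} satisfies
\begin{equation}\label{two}
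C^{-1}\Err(\alpha K,Kb)\le\V\le C\,\Err(\alpha K,Kb).
\end{equation}
The inequality $\V\ge C^{-1}\Bias(\alpha K)$ holds for all $K\ge1$.
\end{thm}

Thus the four parameters $\alpha,\beta,b,K$ affect the order of $\V$ only through the training time $\alpha K$ and the sample count $Kb$. In particular, scaling the learning rate with the batch size preserves the order of $\V$ for a given sample count, however long the run is.

The sector condition describes exactly the losses that admit such a formula.

\begin{thm}\label{thm:converse}
Let $L$ be continuously differentiable with $\|\nabla L\|^2\le\lambda_0v$ for some $\lambda_0>0$. Let $\Psi\colon\mathbb{R}^d\to\mathbb{R}$ be even and convex with $\Psi(0)=0$, and let $C\ge1$. Suppose that \eqref{two} holds with $\Psi$ in place of $\Phi$, for $\beta=0$ and for every $\Hm$, every $\theta_0$, every oracle $\G_\xi=\nabla L+\xi$ with bounded centered $\xi$, every $K\ge2$, and all parameters that are admissible with $\lambda=\lambda_0\|\Hm^{-1}\|$ and $\rho=0$. Then {\rm(S3)} holds with $\kappa=8C^6$.
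\end{thm}

\subsection{Lower and upper bounds of $K$}
For $0<\epsilon<v(\theta_0)/4$, define
\begin{align*}
t_\epsilon&:=\min\{t>0:\Bias(t)\le\epsilon\},\\
N_\epsilon&:=\min\{N\in\{1,2,\ldots\}:N\ge\rho t_\epsilon,\ \Noise(t_\epsilon,N)\le\epsilon\}.
\end{align*}
By Lemma \ref{lem:mono}, both exist, both are nonincreasing in $\epsilon$, and $\lambda t_\epsilon>1$. From now on, let $0<\epsilon<v(\theta_0)/(4C)$.

We first tune the optimizer separately at each batch size. Let $K_\epsilon(b)$ be the least $K$ for which some admissible $(\alpha,\beta,b)$ gives $\V\le\epsilon$.

\begin{thm}\label{thm:tuned}
For every $b\ge1$,
\[
\frac12\left(\lambda t_{C\epsilon}+\frac{N_{C\epsilon}}{b}\right)
\le K_\epsilon(b)\le
17\left(\lambda t_{\epsilon/C}+\frac{N_{\epsilon/C}}{b}\right).
\]
The upper bound is achieved with $\beta=0$.
\end{thm}

This is \eqref{law}, up to constant factors in $K$ and $\epsilon$. The factor in $\epsilon$ can be removed when $t_{\epsilon/C}\le rt_{C\epsilon}$ and $N_{\epsilon/C}\le rN_{C\epsilon}$ for a constant $r$, as happens under power laws. We call such a precision \emph{regular}. The actual SFO complexity then satisfies
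\begin{equation}\label{crit}
\frac1{2r}\le\frac{K_\epsilon(b)\,b}{N_\epsilon(1+b/b^\star_\epsilon)}\le17r,
\qquad\text{where}\quad b^\star_\epsilon:=\frac{N_\epsilon}{\lambda t_\epsilon}.
\end{equation}
Up to constants, scaling is perfect below $b_\epsilon^\star$, and there is no further speedup above it.

We next keep $\alpha$ and $\beta$ fixed while $b$ varies, as in \cite{iiduka}. Let $K^\alpha_\epsilon(b)$ be the least $K$ with $\V\le\epsilon$, or $\infty$ if there is none. Put $b^\alpha_\epsilon:=\alpha N_\epsilon/t_\epsilon$.

\begin{thm}\label{thm:fixed}
Let $\alpha\lambda\le(1-\beta)/32$, and let $b$ range over the admissible batch sizes.
\begin{enumerate}
\item[(i)] We have $K^\alpha_\epsilon(b)\ge t_{C\epsilon}/\alpha$. If $b<b^\alpha_{C\epsilon}/3$, then $K^\alpha_\epsilon(b)=\infty$.
\item[(ii)] Every $b\ge32b^\alpha_{\epsilon/C}$ is admissible and satisfies $K^\alpha_\epsilon(b)\le2t_{\epsilon/C}/\alpha$.
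\item[(iii)] The SFO complexity $K^\alpha_\epsilon(b)b$ has a global minimizer, and every global minimizer $b^\star$ satisfies
\[
\frac13\,b^\alpha_{C\epsilon}\le b^\star\le\frac{2t_{\epsilon/C}}{t_{C\epsilon}}\left\lceil32b^\alpha_{\epsilon/C}\right\rceil.
\]
\end{enumerate}
\end{thm}

At a regular precision, the actual critical batch size in the sense of \cite{iiduka} is therefore of order $1+\alpha N_\epsilon/t_\epsilon$.

\subsection{Adaptive and accelerated methods}
Fix $t>0$ and a sample budget $N$. An \emph{adaptive method} is an iteration
\[
\theta_{k+1}=\theta_k-\alpha_k\Hm_k^{-1}\nabla L_{B_k}(\theta_k)
\]
in which the learning rate $\alpha_k$, the batch size $b_k$, and the symmetric matrix $\Hm_k$ are measurable functions of the samples used before step $k$. We require, almost surely,
\[
0<\alpha_k\le\frac t2,\quad\rho\alpha_k\le b_k,\quad\sum_k\alpha_k=t,\quad\sum_kb_k\le N,\quad
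\Hm=\Hm_0\preceq\Hm_1\preceq\cdots.
\]
The last requirement is the monotonicity assumed in \cite{iiduka}. The number of steps may be random.

\begin{thm}\label{thm:adaptive}
Every adaptive method satisfies $\V\ge C^{-1}\Bias(t)$. Moreover, the following hold.
\begin{enumerate}
\item[(i)] If $\Hm_k=\Hm$ for all $k$, then $\V\ge C^{-1}\Err(t,N)$. Hence $\V\le\epsilon$ requires $N\ge N_{C\epsilon}$. If $\alpha_k\le1/\lambda$ for all $k$, it also requires at least $\lambda t_{C\epsilon}$ steps.
\item[(ii)] Let $\alpha_k=\alpha$ and $b_k=b$ be constant and admissible with $\beta=0$, and let $t=\alpha K$ and $N=Kb$. Suppose that $\Hm_k\preceq R\Hm$ for all $k$ and that
\begin{equation}\label{felt}
\Noise(t,N)\ge\left(1-\frac1{64R^2}\right)\frac{t\sigma^2}{N}.
\end{equation}
Let $\gamma_k$ be the least number with $\Hm_{k+1}\preceq\gamma_k\Hm_k$, and suppose that $\prod_k\gamma_k\le\Lambda$ almost surely. Then
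\[
c\,\Err(t,N)\le\V\le10\Lambda\,\Err(t,N),
\]
where $c>0$ depends only on $\kappa$ and $R$.
\end{enumerate}
\end{thm}

Since $\Noise(t,N)\le t\sigma^2/N$ always holds, \eqref{felt} says that most of the noise affects the loss by time $t$. If $\Hm_k$ has one adaptive scalar for each of $J$ blocks of parameters, one can take $\Lambda=R^J$.

To benefit from momentum, the effective learning rate must leave the range \eqref{adm}. Consider Nesterov's method in a form studied in \cite{su}: $x_0=\theta_0$ and
\begin{equation}\label{nest}
x_{k+1}=\theta_k-\eta\Hm^{-1}\nabla L_{B_k}(\theta_k),\qquad
\theta_{k+1}=x_{k+1}+\frac{k}{k+5}(x_{k+1}-x_k).
\end{equation}
Its effective learning rates are $\alpha_k:=\eta(k+4)/4$, and we use these in \eqref{weighted}.

\begin{thm}\label{thm:nesterov}
Suppose also that $L$ is convex and $\lambda$-smooth with respect to $\|\cdot\|_{\Hm}$. For every $b\ge1$, there is $\eta\le1/(4\lambda)$ for which \eqref{nest} achieves $\V\le\epsilon$ with
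\[
K\le C\left(\sqrt{\lambda t_{\epsilon/C}}+\frac{N_{\epsilon/C}}{b}\right).
\]
\end{thm}

\subsection{Discussion}
At a regular precision, SGD with a constant learning rate and batch size $\lceil b_\epsilon^\star\rceil$ has the least SFO complexity, up to a constant, among all methods in Theorem \ref{thm:adaptive}(i) with $\alpha_k\le1/\lambda$. It also has the least number of steps among them. On a convex problem, Nesterov's method keeps the SFO complexity $O(N_\epsilon)$ up to batch size $\sqrt{\lambda t_\epsilon}\,b_\epsilon^\star$. This comparison holds on each problem, because the bound for SGD is a lower bound on that same problem.

The results have the following limits. Condition (S3) excludes suboptimal stationary points and so does not cover general deep networks. Theorem \ref{thm:adaptive} does not cover Adam itself, which uses momentum and a nonmonotone preconditioner that depends on the current batch. The measure $\V$ is a time average and cannot decay faster than $1/K$; the last iterate and the averaged iterate can behave differently. Finally, we have not optimized the constants. The proof of Theorem \ref{thm:main} gives a constant of order $\kappa^{13}$.

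\section{Examples}\label{sec:examples}
In this section, $\Hm=I$ and $u=\theta-\theta^\star$.

\subsection{Logistic regression and a nonlinear neuron}
Let $x$ be a random feature vector with $\|x\|\le M$, and let $A:=\E[xx^\top]$. Suppose that $\nabla L(\theta)=\E[\psi_x(x^\top u)x]$, where $r\psi_x(r)\ge0$ and
\[
|\psi_x(r)|\le\kappa|\psi_x(r')|\quad\text{whenever }|r|\le2|r'|.
\]
Considering $|r|>2|r'|$ and $|r|\le2|r'|$ separately gives
$|\psi_x(r)r'|\le\frac12r\psi_x(r)+\kappa r'\psi_x(r')$. Taking expectations gives (S3). Below, $w:=x^\top\theta^\star$.

For logistic regression with arbitrary labels, $\psi_x(r)=\varsigma(w+r)-\varsigma(w)$, where $\varsigma$ is the sigmoid. If $|w|\le w_0$, then $|\psi_x(r)|/\min\{|r|,1\}$ lies in $[e^{-w_0-1}/4,1]$, so $\kappa=8e^{w_0+1}$ works. Since $\psi_x(r)^2\le r\psi_x(r)/4$, (S2) holds with $\lambda=\|A\|/4$ and $\rho=M^2/4$.

For a neuron, take the loss $\frac12(\phi(x^\top\theta)-y)^2$, where $0<c\le\phi'\le1$ and $|\phi''|\le1$. Let $y-\phi(w)$ be independent of $x$, with mean $0$ and variance $1$. Then
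\[
\psi_x(r)=(\phi(w+r)-\phi(w))\phi'(w+r),\qquad c^2\le\psi_x(r)/r\le1.
\]
Our conditions hold with $\kappa=2/c^2$, $\lambda=\|A\|$, and $\rho=2M^2/c^2$. The loss is in general nonconvex, as is seen from $d=1$, $x=\pm1$, $\theta^\star=0$, and $\phi(r)=(2r+\sin r)/3$. Neither example needs symmetric or Gaussian data.

\subsection{Nonlinear least squares}
Let $\theta^\star=0$ and $L=\frac12\|F\|^2$, where $F$ is a continuously differentiable map into a Hilbert space with $F(0)=0$. Assume that the tangential cone condition of \cite{hanke} holds globally with $\delta<1$:
\[
\|F(\theta')-F(\theta)-F'(\theta)(\theta'-\theta)\|\le\delta\|F(\theta')-F(\theta)\|.
\]
It gives $v\ge(1-\delta)\|F\|^2$ and, for $s>0$,
\[
\|F'(\theta)(s\theta'-\theta)\|\le2\|F(s\theta')-F(\theta)\|,\qquad
\|F(s\theta')\|\le\frac{2s\|F(\theta')\|}{1-\delta}.
\]
Dividing by $s$ and letting $s\to\infty$ yields $\|F'(\theta)\theta'\|\le4\|F(\theta')\|/(1-\delta)$. Hence (S3) holds with $\kappa=8/(1-\delta)^4$.

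\subsection{An explicit critical batch size}
We write $\asymp$ for equality up to constants independent of $d,t,N,b,\epsilon$. Whenever $v(\theta)\asymp u^\top Au$, as for the neuron,
\[
\Bias(t)\asymp u_0^\top A(I+tA)^{-1}u_0,\qquad
\Noise(t,N)\asymp\frac{t^2}{N}\operatorname{tr}\big(\Sigma A(I+tA)^{-1}\big),
\]
where $u_0=\theta_0-\theta^\star$ and $\Sigma$ is the covariance of $\G_\xi(\theta^\star)$. A noisy quadratic model \cite{zhang19} thus predicts $\V$ up to constants for these nonconvex losses, from every initial point.

For the neuron, $c^2A\preceq\Sigma\preceq A$. Let $A=\operatorname{diag}(i^{-p})$ and $i^{-p}u_{0,i}^2=i^{-1-pq}$, where $p>1$ and $0<q<1$. For $1\le t\le d^p$, we get $\Bias(t)\asymp t^{-q}$ and $\Noise(t,N)\asymp t/N$. For $d^{-pq}\ll\epsilon\ll1$, the precision is regular, and
\[
K_\epsilon(b)\asymp\epsilon^{-1/q}\left(1+\frac1{b\epsilon}\right),\qquad
b_\epsilon^\star\asymp\frac1\epsilon\asymp N_\epsilon^{q/(1+q)}.
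\]
This exponent was known for linear regression \cite{wang}. A bound in terms of the initial distance cannot give it, since $\|u_0\|^2\asymp d^{p(1-q)}$.

In this example, the early iterates are not responsible for the lower bound. For a fixed $\delta\in(0,1)$ with $\delta t\ge1$, Theorem \ref{thm:main} shows that the first $\delta K$ steps contribute a fraction $O(\delta^{1-q})$ of $\V$. Also, $\operatorname{tr}(\Sigma(I+c^2tA)^{-1})\to0$ uniformly in $d$ as $t\to\infty$. So \eqref{felt} holds once $t$ exceeds a threshold independent of $d$.

\section{Conclusion}
The sector condition is necessary and sufficient for a uniform two-sided Moreau-envelope formula for mini-batch SGD. Under this condition, the empirical relation between steps and batch size holds on each problem, and the critical batch size \eqref{crit} is determined by the loss, the initial point, and the gradient noise at a minimizer. For these losses and fixed preconditioners, this removes the proviso in \cite{iiduka} that the bounds fit the actual SFO complexity. The corresponding question for Adam remains open.

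\appendix
\section{Appendix}
The substitution $\theta\mapsto\Hm^{1/2}(\theta-\theta^\star)$ preserves the assumptions and the quantities $\V$, $\Bias$, and $\Noise$. We therefore take $\theta^\star=0$ and, except in the proof of Theorem \ref{thm:converse}, $\Hm=I$. Put
\[
f:=L-L(0),\qquad D:=50\kappa^3,\qquad\chi:=4\kappa D,\qquad C_0:=59\kappa D^4.
\]
We prove Theorem \ref{thm:main} with the constant $C_0$, and we take $C\ge DC_0$.

Let $\F_k$ be generated by the samples used before step $k$. Write $g_k:=\nabla L(\theta_k)$ and $v_k:=v(\theta_k)$, and split
\[
\nabla L_{B_k}(\theta_k)=g_k+\hat\zeta_k+\nu_k,
\]
where $\hat\zeta_k$ is the batch mean of $\G_\xi(0)$. Given $\F_k$, both $\hat\zeta_k$ and $\nu_k$ are centered, and $\E[\|\nu_k\|^2\mid\F_k]\le\rho v_k/b$. Condition (S2) implies $0\le v(\theta)\le\lambda\|\theta\|^2$, so all iterates are square integrable. We write $\Delta y_k:=y_{k+1}-y_k$ and $\|Y\|_{L^2}^2:=\E\|Y\|^2$.

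\subsection{Lemmas}
If $a$ is the unique minimizer in the definition of $\Phi_t(u)$ and $e:=u-a$, we call $u=a+e$ the \emph{optimal splitting}. As for any Moreau envelope, $\Phi_t$ is convex, $a$ is continuous in $u$, and $\nabla\Phi_t(u)=2e/t$.

\begin{lem}\label{lem:phi}
The function $\Phi$ is even and convex, $v\le\Phi\le2\kappa v$, and $\Phi/\chi\le f\le\Phi$. For all $\theta$ and $u$, with $u=a+e$ the optimal splitting,
\begin{gather}
2|\ip{\nabla L(\theta)}{u}|\le v(\theta)+\Phi(u),\label{young}\\
\Phi(2u)\le D\Phi(u),\qquad\Phi_t(2u)\le D\Phi_t(u),\label{doubling}\\
\|a\|^2+\|e\|^2\le\|a\|^2+t\Phi_t(u)\le\|u\|^2.\label{strong}
\end{gather}
For every centered square-integrable $Y$,
\begin{equation}\label{split}
\max\left\{\Bias(t),\frac{\E\Phi_t(Y)}{D}\right\}\le\E\Phi_t(\theta_0-Y)\le D\max\{\Bias(t),\E\Phi_t(Y)\}.
\end{equation}
\end{lem}

\begin{proof}
Evenness, convexity, and \eqref{young} follow from the definition. Taking $\theta=u$ gives $\Phi\ge v$, and (S3) gives $\Phi\le2\kappa v$. In particular, $\Phi(0)=0$.

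Condition (S3) with $\theta'=\theta/\sqrt2$ gives $v(\theta)\le5\kappa v(\theta/\sqrt2)$. Hence $\Phi(2u)\le2\kappa v(2u)\le D\Phi(u)$. Using the splitting $2u=2a+2e$ and $D\ge4$ completes \eqref{doubling}.

We have $f(\theta)=\int_0^1v(s\theta)s^{-1}\,ds$. The integrand is at most $\Phi(\theta)$, and for $s\ge1/2$ it is at least $\Phi(\theta/2)/(2\kappa)\ge\Phi(\theta)/(2\kappa D)$. This gives the bounds on $f$.

The objective defining $\Phi_t(u)$ is $(2/t)$-strongly convex. Comparing its values at $a$ and at $0$ gives \eqref{strong}.

Finally, convexity and \eqref{doubling} give $\Phi_t(u\pm w)\le\frac D2(\Phi_t(u)+\Phi_t(w))$, and Jensen's inequality gives $\Bias(t)\le\E\Phi_t(\theta_0-Y)$. Applying the former to $\theta_0-Y$ and to $Y=\theta_0-(\theta_0-Y)$ proves \eqref{split}.
\end{proof}

\begin{lem}\label{lem:weights}
Let $\zeta_i:=\G_{\xi_i}(0)$ for independent samples $\xi_1,\ldots,\xi_N$. Let $w_i\ge0$ be a bounded function of $\xi_1,\ldots,\xi_{i-1}$, and suppose that $\sum_iw_i\ge s\ge0$. For every convex $\varphi$ of at most quadratic growth,
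\[
\E\varphi\Big(\sum_iw_i\zeta_i\Big)\ge\E\varphi(s\bar\zeta_N).
\]
For deterministic weights, the left side is nondecreasing in each $w_i$.
\end{lem}

\begin{proof}
For centered $Y$, the function $r\mapsto\E\varphi(x+rY)$ is convex and is minimized at $0$, so it is nondecreasing for $r\ge0$. This proves the last claim and the case $N=1$.

For $N>1$, condition on $\xi_1$ and apply the induction hypothesis to $\varphi(w_1\zeta_1+\cdot)$. This replaces each of $w_2,\ldots,w_N$ by $\max\{s-w_1,0\}/(N-1)$ without increasing the expectation. The weights are now deterministic and have a sum $s'\ge s$. Averaging over their cyclic shifts and using convexity gives the lower bound $\E\varphi(s'\bar\zeta_N)\ge\E\varphi(s\bar\zeta_N)$.
\end{proof}

\begin{lem}\label{lem:mono}
The function $\Bias$ is continuous and nonincreasing, tends to $0$, and satisfies $\Bias(1/\lambda)\ge v(\theta_0)/4$. The function $\Noise(t,N)$ is nondecreasing in $t$, nonincreasing in $N$, and at most $t\sigma^2/N$. For every integer $m\ge1$,
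\begin{equation}\label{noise}
\Noise(2t,N)\le D\,\Noise(t,N),\qquad\Noise(t,N)\le D\,\Noise(mt,mN).
\end{equation}
\end{lem}

\begin{proof}
The value $\Phi_t(u)$ is concave and nondecreasing in $1/t$, and it is at most $\|u\|^2/t$. For any splitting $\theta_0=a+e$, \eqref{young} and (S2) give
\[
v_0=\ip{g_0}{a}+\ip{g_0}{e}\le\tfrac12v_0+\tfrac12\Phi(a)+\tfrac14v_0+\lambda\|e\|^2.
\]
These facts prove the claims about $\Bias$ and the bound $t\sigma^2/N$. The monotonicity of $\Noise$ follows from $\Phi_t(ty)=\min_a\{\Phi(ta)+t\|y-a\|^2\}$ and from Lemma \ref{lem:weights}. The first part of \eqref{noise} follows from $\Phi_{2t}\le\Phi_t$ and \eqref{doubling}.

For the second part, we use the H\'ajek projection. Let $Y_1,\ldots,Y_m$ be independent copies of $t\bar\zeta_N$, and let $\sum_jY_j=a+e$ be the optimal splitting for $\Phi_{mt}$. Then
\[
Y_j=(\E[a\mid Y_j]-\E a)+e^{(j)},\qquad e^{(j)}:=\E[e\mid Y_j]-\E e.
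\]
By Jensen's inequality and \eqref{doubling}, $\E\Phi(\E[a\mid Y_j]-\E a)\le D\,\E\Phi(a)$. The $e^{(j)}$ are projections of $e$ onto mutually orthogonal subspaces of $L^2$, so some $j$ has $\E\|e^{(j)}\|^2\le\E\|e\|^2/m$. This splitting of $Y_j$ proves the claim.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
\begin{proof}
Put $t:=\alpha K$, $N:=Kb$, and $S:=t\V=\alpha\sum_{k<K}\E v_k$. By (S2) and \eqref{adm},
\begin{equation}\label{small}
\alpha^2\sum_{k<K}\E\|g_k\|^2\le\frac{(1-\beta)S}{16},\qquad
\alpha^2\sum_{k<K}\E\|\nu_k\|^2\le\frac S{16}.
\end{equation}
For a sequence $(y_k)$, let $\tilde y_k:=\sum_{j<k}\beta^{k-j}\Delta y_j$. Since
\[
y_{k+1}-\tilde y_{k+1}=\beta(y_k-\tilde y_k)+(1-\beta)y_{k+1},
\]
the vector $y_k-\tilde y_k$ is a convex combination of $y_0,\ldots,y_k$. Let $z_k:=\theta_0-\alpha\sum_{j<k}\nabla L_{B_j}(\theta_j)$. Unrolling \eqref{alg} gives
\begin{equation}\label{unroll}
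\theta_k=\theta_0+\sum_{j<k}(1-\beta^{k-j})\Delta z_j=z_k-\tilde z_k.
\end{equation}

\emph{Upper bound.} Let $a+e$ be the optimal splitting of $X:=\theta_0-\alpha\sum_{k<K}\hat\zeta_k$. Define
\[
a_k:=\E[a\mid\F_k],\qquad e_k:=\E[e\mid\F_k],\qquad u_k:=z_k-a_k.
\]
Since $a_k+e_k=\theta_0-\alpha\sum_{j<k}\hat\zeta_j$, we have
\begin{equation}\label{du}
u_0=e_0,\qquad\Delta u_k=-\alpha g_k-\alpha\nu_k+\Delta e_k.
\end{equation}
The last two terms are centered given $\F_k$, and $\alpha(\lambda+2\rho/b)\le1/8$. Hence
\begin{equation}\label{step}
\E\|u_{k+1}\|^2\le\E\|u_k\|^2-2\alpha\E\ip{g_k}{u_k}+\frac\alpha8\E v_k+2\E\|\Delta e_k\|^2.
\end{equation}
By \eqref{unroll}, $u_k=\theta_k-(a_k-\tilde a_k)+\tilde u_k$. Jensen's inequality gives $\E\Phi(a_k-\tilde a_k)\le\E\Phi(a)$. Thus \eqref{young} implies
\begin{equation}\label{inner}
2\E\ip{g_k}{u_k}\ge\E v_k-\E\Phi(a)-2\E|\ip{g_k}{\tilde u_k}|.
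\end{equation}
To bound $\tilde u_k$, apply Young's convolution inequality to the first term of $\Delta u_k$ and orthogonality of martingale differences to each of the other two. With \eqref{small}, this gives
\[
\Big(\sum_{k<K}\E\|\tilde u_k\|^2\Big)^{1/2}\le\frac{\sqrt S/4+\sqrt S/4+\|e\|_{L^2}}{\sqrt{1-\beta}}.
\]
By the Cauchy--Schwarz inequality and \eqref{small},
\[
\alpha\sum_{k<K}\E|\ip{g_k}{\tilde u_k}|\le\frac S8+\frac{\sqrt S\,\|e\|_{L^2}}4\le\frac{3S}{16}+\frac{\E\|e\|^2}4.
\]
Now sum \eqref{step}, using \eqref{inner} and $\|e_0\|^2+\sum_k\E\|\Delta e_k\|^2=\E\|e\|^2$. The result is
\[
\tfrac12S\le t\,\E\Phi(a)+\tfrac52\E\|e\|^2.
\]
Therefore $\V\le5\E\Phi_t(X)\le5D\,\Err(t,N)$ by \eqref{split}.

\emph{Lower bound.} For $K=1$, we have $\Bias(t)\le\Phi(\theta_0)\le2\kappa\V$. Let $K\ge2$. At least $K/3$ integers lie in $[K/2,K-1]$, so one of them, say $n$, satisfies $\E v_n\le3\V$. For $k\le l\le n$, define
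\[
r_{k,l}:=\alpha\sum_{j=k}^{l-1}(1-\beta^{l-j})g_j.
\]
The main step is to bound the total drift $r_{0,n}$ in terms of $S$. By \eqref{unroll},
\[
\theta_l-\theta_k=(1-\beta^{l-k})\tilde z_k+\sum_{j=k}^{l-1}(1-\beta^{l-j})\Delta z_j.
\]
The noise at steps $j\ge k$ is orthogonal to $g_k$ in $L^2$, so
\begin{equation}\label{future}
\E\ip{g_k}{\theta_l-\theta_k+r_{k,l}}=(1-\beta^{l-k})\E\ip{g_k}{\tilde z_k}.
\end{equation}
Let $s:=\lceil1/(1-\beta)\rceil$. For $k<n$, put
\[
l(k):=\min\{k+s,n\},\qquad\omega_k:=\frac{1-\beta^{n-k}}{1-\beta^{l(k)-k}}.
\]
Since $\beta^s\le1/2$, we have $1\le\omega_k\le2$. Use \eqref{future} with $l=n$ and with $l=l(k)$ to eliminate $\tilde z_k$, and then apply (S3):
\begin{align*}
\E\ip{g_k}{r_{k,n}}
&=\E\ip{g_k}{(1-\omega_k)\theta_k+\omega_k\theta_{l(k)}-\theta_n+\omega_kr_{k,l(k)}}\\
&\le\E\big[\tfrac32v_k+2\kappa v_{l(k)}+\kappa v_n+2\|g_k\|\,\|r_{k,l(k)}\|\big]=:T_k.
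\end{align*}
We have $t\,\E v_n\le3S$ and $\alpha\sum_{k<n}\E v_{l(k)}\le S+t\,\E v_n\le4S$. Also, by \eqref{small} and $s(1-\beta)\le2$,
\[
2\alpha\sum_{k<n}\E\big[\|g_k\|\,\|r_{k,l(k)}\|\big]\le2s\alpha^2\sum_{k<K}\E\|g_k\|^2\le\frac S4.
\]
Hence $\alpha\sum_{k<n}T_k\le13\kappa S$. Convexity of the squared norm gives
\[
\|r_{k,n}\|^2-\|r_{k+1,n}\|^2\le2\alpha(1-\beta^{n-k})\ip{g_k}{r_{k,n}}.
\]
Since $T_k\ge0$ and $r_{n,n}=0$, summing gives $\E\|r_{0,n}\|^2\le26\kappa S$.

Let $Y:=\alpha\sum_{j<n}(1-\beta^{n-j})\hat\zeta_j$. By \eqref{unroll},
\[
\theta_0-Y=\theta_n+\Big(r_{0,n}+\alpha\sum_{j<n}(1-\beta^{n-j})\nu_j\Big).
\]
Using this splitting in the definition of $\Phi_t$, we obtain
\[
\E\Phi_t(\theta_0-Y)\le2\kappa\E v_n+\frac2t\left(26\kappa S+\frac S{16}\right)\le59\kappa\V.
\]
By \eqref{split}, $\Bias(t)\le59\kappa\V$ and $\E\Phi_t(Y)\le59\kappa D\V$.

Finally, let $K\ge2/(1-\beta)$, so that $\beta^n\le1/2$. By concavity, $1-\beta^i\ge i/(2n)$ for $1\le i\le n$. The total weight of the samples in $Y$ is therefore at least $\alpha n/4\ge t/8$. Lemma \ref{lem:weights} and \eqref{doubling} give
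\[
\Noise(t,N)\le D^3\E\Phi_t(t\bar\zeta_N/8)\le D^3\E\Phi_t(Y)\le C_0\V.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:converse}}
\begin{proof}
Fix $x$ and start from $\theta_0=x$ with $b=1$. First take $\Hm=I$, $\xi=0$, and $K=2$. As $\alpha\to0$, we have $\V\to v(x)$ and $\Bias(2\alpha)\to\Psi(x)$. Hence $\Psi\le Cv$.

Next let $\xi=\pm x/(2\alpha)$ with equal probabilities. Then $2\alpha\bar\zeta_2\in\{0,\pm x\}$, so $\Err(2\alpha,2)\le\Psi(x)$. On the other hand, $\liminf_{\alpha\to0}\V\ge v(3x/2)/4$. Thus $\Psi(3x/2)\le4C^2\Psi(x)$, and applying this twice gives
\begin{equation}\label{cdouble}
\Psi(2x)\le16C^4\Psi(x)\le16C^5v(x).
\end{equation}

Now let $y$ satisfy $\ip{\nabla L(x)}{y-x}=0$. Take $\xi=0$ and
\[
\Hm^{-1}=(y-x)(y-x)^\top+\delta I,\qquad0<\delta\le1.
\]
Fix $K\ge2$ and a learning rate $\alpha$ that is admissible for all such $\delta$. As $\delta\to0$, each of the first $K$ iterates tends to $x$, so $\V\to v(x)$. Since $\|y-x\|_{\Hm}\le1$, we have $\Err\le\Psi(y)+1/(\alpha K)$. Letting $\delta\to0$ and then $K\to\infty$ gives $v(x)\le C\Psi(y)$.

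To prove (S3), suppose that $p:=|\ip{\nabla L(x)}{u}|>v(x)/2$. Then $\nabla L(x)\ne0$, so $v(x)>0$. For a suitable sign, $y=\pm(v(x)/p)u$ satisfies $\ip{\nabla L(x)}{y-x}=0$. By convexity,
\[
v(x)\le C\Psi(y)\le C\,\frac{v(x)}{2p}\,\Psi(2u).
\]
With \eqref{cdouble}, this gives $p\le8C^6v(u)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:tuned}}
\begin{proof}
Suppose that $\V\le\epsilon$, and let $t:=\alpha K$. Theorem \ref{thm:main} gives $\Bias(t)\le C_0\epsilon$, so $t\ge t_{C\epsilon}>1/\lambda$. By \eqref{adm}, $K(1-\beta)\ge16\lambda t>16$ and $Kb\ge\rho t$. Hence \eqref{two} applies, and
\begin{equation}\label{need}
t\ge t_{C\epsilon},\qquad\Noise(t,Kb)\le C_0\epsilon.
\end{equation}
Since $\Noise$ is nondecreasing in $t$, we get $Kb\ge N_{C\epsilon}$. Together with $K\ge\lambda t_{C\epsilon}$, this proves the lower bound.

For the upper bound, take $K:=\lceil16(\lambda t_{\epsilon/C}+N_{\epsilon/C}/b)\rceil$, $\alpha:=t_{\epsilon/C}/K$, and $\beta=0$. These are admissible because $N_{\epsilon/C}\ge\rho t_{\epsilon/C}$. We have $\Err(\alpha K,Kb)\le\epsilon/C$, so $\V\le\epsilon$. The rounding is absorbed in the factor $17$ because $\lambda t_{\epsilon/C}>1$.
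\end{proof}

\subsection{Proof of Theorem \ref{thm:fixed}}
\begin{proof}
(i) Suppose that $\V\le\epsilon$ after $K$ steps. Then \eqref{need} holds, which gives the first claim. Put $t':=t_{C\epsilon}$, $m:=\lfloor t/t'\rfloor$, and $N':=b\lceil K/m\rceil$. Since $t/(2t')\le m\le t/t'$ and $t'\ge\alpha$,
\[
\rho t'\le bt'/\alpha\le N'\le3bt'/\alpha.
\]
By Lemma \ref{lem:mono},
\[
\Noise(t',N')\le D\,\Noise(mt',mN')\le D\,\Noise(t,Kb)\le C\epsilon.
\]
Hence $N'\ge N_{C\epsilon}$, and so $b\ge b^\alpha_{C\epsilon}/3$.

(ii) Put $t'':=t_{\epsilon/C}$. We have $b\ge32\alpha\rho$, so $b$ is admissible. The choice $K:=\lceil t''/\alpha\rceil$ satisfies $t''\le\alpha K\le2t''$, $K(1-\beta)\ge32$, and $Kb\ge N_{\epsilon/C}$. Lemma \ref{lem:mono} gives $\Err(\alpha K,Kb)\le D\epsilon/C$. Hence $\V\le C_0D\epsilon/C\le\epsilon$.

(iii) The SFO complexity is finite for some $b$ and is a positive integer whenever it is finite, so it has a minimizer $b^\star$. Part (i) gives the lower bound on $b^\star$. Comparing $b^\star$ with the batch size $\lceil32b^\alpha_{\epsilon/C}\rceil$ gives
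$b^\star t_{C\epsilon}/\alpha\le\lceil32b^\alpha_{\epsilon/C}\rceil\cdot2t_{\epsilon/C}/\alpha$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:adaptive}}
\begin{proof}
Let $\tau_k:=\sum_{j<k}\alpha_j$. For $s\in[0,t)$, let $n(s)$ be the index with $\tau_{n(s)}\le s<\tau_{n(s)+1}$. Then $\int_0^t\E v_{n(s)}\,ds=t\V$. So there is $s\ge3t/4$ for which $n:=n(s)$ satisfies $\E v_n\le4\V$. We have $\tau_n\ge t/4$, and the event $\{k<n\}$ belongs to $\F_k$.

Put $r_k:=\sum_{j=k}^{n-1}\alpha_j\Hm_j^{-1}g_j$. For $k<n$, convexity and $\Hm_k\preceq\Hm_{k+1}$ give
\[
\|r_k\|_{\Hm_k}^2\le\|r_{k+1}\|_{\Hm_{k+1}}^2+2\alpha_k\ip{g_k}{r_k}.
\]
The vector $\theta_k-\theta_n-r_k$ is a sum of martingale differences from steps $j\ge k$. Therefore, by (S3),
\[
\E\|r_0\|^2\le2\E\sum_{k<n}\alpha_k\ip{g_k}{\theta_k-\theta_n}\le3t\V+2\kappa t\,\E v_n\le11\kappa t\V.
\]
Let $Y:=\sum_{k<n}\alpha_k\Hm_k^{-1}\hat\zeta_k$ and $Z:=\sum_{k<n}\alpha_k\Hm_k^{-1}\nu_k$. Since $\Hm_k\succeq I$ and $\rho\alpha_k\le b_k$, we have $\E\|Z\|^2\le t\V$. The splitting $\theta_0-Y=\theta_n+(r_0+Z)$ gives $\E\Phi_t(\theta_0-Y)\le32\kappa\V$. By \eqref{split},
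\begin{equation}\label{adapt}
\Bias(t)\le32\kappa\V,\qquad\E\Phi_t(Y)\le32\kappa D\V.
\end{equation}

(i) Number the samples in order of use. The weight of each sample in $Y$ is determined by the earlier samples, and the weights sum to $\tau_n\ge t/4$. Lemma \ref{lem:weights} gives $\Noise(t,N)\le D^2\E\Phi_t(Y)\le C_0\V$. If $\V\le\epsilon$, then $t\ge t_{C\epsilon}$, $\Noise(t_{C\epsilon},N)\le C\epsilon$, and $N\ge\sum_kb_k\ge\rho t$. The remaining claims follow.

(ii) Here $n\ge K/4$ is deterministic. Let $W:=\alpha\sum_{k<K}\hat\zeta_k$ have the optimal splitting $a+e$. By \eqref{strong} and \eqref{felt}, $\|a\|_{L^2}\le\|W\|_{L^2}/(8R)$. Orthogonality of martingale differences gives
\[
\E\ip WY\ge\frac{\|W\|_{L^2}^2}{4R},\qquad\|Y\|_{L^2}\le\|W\|_{L^2}.
\]
Hence $\E\ip e{8RY}\ge\|W\|_{L^2}^2\ge\E\ip eW$. Since $\nabla\Phi_t(W)=2e/t$, convexity gives $\E\Phi_t(8RY)\ge\E\Phi_t(W)=\Noise(t,N)$. The lower bound now follows from \eqref{doubling} and \eqref{adapt}.

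For the upper bound, let $a'$ be the minimizer defining $\Phi_t(\theta_0)$. By \eqref{young}, (S2), and \eqref{adm},
\[
\E\big[\|\theta_{k+1}-a'\|_{\Hm_k}^2\mid\F_k\big]\le\|\theta_k-a'\|_{\Hm_k}^2-\frac\alpha2v_k+\alpha\Phi(a')+\frac{2\alpha^2\sigma^2}b.
\]
The weight $w_k:=\prod_{j<k}\gamma_j^{-1}\in[1/\Lambda,1]$ is $\F_k$-measurable, and $w_{k+1}\Hm_{k+1}\preceq w_k\Hm_k$. Multiplying by $w_k$, taking expectations, and summing gives $\V\le2\Lambda(\Bias(t)+2t\sigma^2/N)$. By \eqref{felt}, this is at most $10\Lambda\,\Err(t,N)$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:nesterov}}
\begin{proof}
We insert the moving comparison point into the usual potential for accelerated methods \cite{lan,su}. Set
\[
t:=t_{\epsilon/C},\qquad K:=\big\lceil64\chi\big(\sqrt{\lambda t}+N_{\epsilon/C}/b\big)\big\rceil,\qquad\eta:=\frac{8t}{K(K+7)}.
\]
Then $\sum_{k<K}\alpha_k=t$, $\alpha_k\le2t/K$, $\eta\lambda\le1/4$, and $\alpha_k\rho/b\le1/(32\chi)$. Put
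\[
p_k:=\frac4{k+4},\qquad A_k:=\frac{\alpha_k}{p_k},\qquad z_k:=x_k+\frac{\theta_k-x_k}{p_k}.
\]
The iteration \eqref{nest} gives $\Delta z_k=-\alpha_k\nabla L_{B_k}(\theta_k)$ and $x_{k+1}=\theta_k+p_k\Delta z_k$. Define $a,e,a_k,e_k,u_k$ as in the proof of Theorem \ref{thm:main}, now from $X:=\theta_0-\sum_{k<K}\alpha_k\hat\zeta_k$. As in \eqref{du}, $\Delta u_k=-\alpha_kg_k+h_k$, where $h_k:=\Delta e_k-\alpha_k\nu_k$ is centered given $\F_k$.

Let $y_k:=\theta_k+p_k\Delta u_k$. Smoothness and $\lambda p_k\alpha_k=\lambda\eta\le1$ give
\[
A_k\E f(y_k)+\tfrac12\E\|u_{k+1}\|^2\le A_k\E f(\theta_k)+\tfrac12\E\|u_k\|^2-\alpha_k\E\ip{g_k}{u_k}+\E\|h_k\|^2.
\]
Since $\alpha_ku_k=(A_k-\alpha_k)(\theta_k-x_k)+\alpha_k(\theta_k-a_k)$, convexity gives
\[
\alpha_k\ip{g_k}{u_k}\ge A_kf(\theta_k)-(A_k-\alpha_k)f(x_k)-\alpha_kf(a_k).
\]
Below, $C_1,C_2,C_3$ depend only on $\kappa$. We have $x_{k+1}=y_k+p_k\Delta a_k$. Convexity, \eqref{young} with $u=4\chi\Delta a_k$, and \eqref{doubling} give
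\[
A_k\big(f(x_{k+1})-f(y_k)\big)\le\alpha_k\ip{\nabla L(x_{k+1})}{\Delta a_k}\le\frac{\alpha_k}8f(x_{k+1})+C_1\alpha_k\Phi(\Delta a_k).
\]
Moreover, $\E f(a_k)\le\E\Phi(a)$ and $\E\Phi(\Delta a_k)\le D\,\E\Phi(a)$. The coefficients satisfy $A_0=\alpha_0$, $A_k\ge\alpha_k$, and
\[
A_k-(A_{k+1}-\alpha_{k+1})=\frac{\eta(2k+11)}{16}\ge\frac{\alpha_k}2.
\]
Combine the three inequalities and sum over $k<K$. With $S':=\sum_{k<K}\alpha_k\E f(x_{k+1})$, we obtain
\[
\frac{S'}2\le\frac{S'}8+C_2t\,\E\Phi(a)+2\E\|e\|^2+\frac{t\V}{16\chi}.
\]
Convexity and $\|g_k\|^2\le2\lambda f(\theta_k)$ give
\[
\E f(x_{k+1})\ge\E f(\theta_k)-\eta\E\|g_k\|^2\ge\tfrac12\E f(\theta_k).
\]
Thus $t\V\le2\chi S'$, and it follows that $\V\le C_3\E\Phi_t(X)$.

Since $\alpha_k\le2t/K$, the last claim of Lemma \ref{lem:weights}, together with \eqref{doubling} and \eqref{split}, gives
\[
\E\Phi_t(X)\le D^2\Err(t,Kb)\le D^2\epsilon/C.
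\]
It remains to take $C\ge\max\{C_3D^2,64\chi+1\}$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{bergh}
J.~Bergh and J.~L\"ofstr\"om. \emph{Interpolation Spaces: An Introduction}. Springer, 1976.

\bibitem{brezis}
H.~Br\'ezis and F.~E. Browder. Nonlinear integral equations and systems of Hammerstein type. \emph{Advances in Mathematics}, 18:115--147, 1975.

\bibitem{collins}
E.~Collins-Woodfin, C.~Paquette, E.~Paquette, and I.~Seroussi. Hitting the high-dimensional notes: An ODE for SGD learning dynamics on GLMs and multi-index models. \emph{Information and Inference}, 13, 2024.

\bibitem{fitz}
S.~Fitzpatrick. Representing monotone operators by convex functions. \emph{Proceedings of the Centre for Mathematical Analysis, Australian National University}, 20:59--65, 1988.

\bibitem{gower}
R.~M. Gower, N.~Loizou, X.~Qian, A.~Sailanbayev, E.~Shulgin, and P.~Richt\'arik. SGD: General analysis and improved rates. In \emph{International Conference on Machine Learning}, 2019.

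\bibitem{hanke}
M.~Hanke, A.~Neubauer, and O.~Scherzer. A convergence analysis of the Landweber iteration for nonlinear ill-posed problems. \emph{Numerische Mathematik}, 72:21--37, 1995.

\bibitem{iiduka}
H.~Iiduka. Minimization of stochastic first-order oracle complexity of adaptive methods for nonconvex optimization. arXiv:2112.07163, 2021.

\bibitem{imaizumi}
K.~Imaizumi and H.~Iiduka. Iteration and stochastic first-order oracle complexities of stochastic gradient descent using constant and decaying learning rates. arXiv:2402.15344, 2024.

\bibitem{jain}
P.~Jain, S.~M. Kakade, R.~Kidambi, P.~Netrapalli, and A.~Sidford. Parallelizing stochastic gradient descent for least squares regression: Mini-batching, averaging, and model misspecification. \emph{Journal of Machine Learning Research}, 18, 2018.

\bibitem{lan}
G.~Lan. An optimal method for stochastic composite optimization. \emph{Mathematical Programming}, 133:365--397, 2012.

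\bibitem{ma}
S.~Ma, R.~Bassily, and M.~Belkin. The power of interpolation: Understanding the effectiveness of SGD in modern over-parametrized learning. In \emph{International Conference on Machine Learning}, 2018.

\bibitem{mccandlish}
S.~McCandlish, J.~Kaplan, D.~Amodei, and the OpenAI Dota Team. An empirical model of large-batch training. arXiv:1812.06162, 2018.

\bibitem{seesaw}
A.~Meterez, D.~Morwani, J.~Wu, C.-A. Oncescu, C.~Pehlevan, and S.~Kakade. Seesaw: Accelerating training by balancing learning rate and batch size scheduling. arXiv:2510.14717, 2025.

\bibitem{morwani}
D.~Morwani, A.~Meterez, P.~Nair, and S.~Kakade. Compute efficiency and serial runtime tradeoffs for stochastic momentum methods. arXiv:2606.19179, 2026.

\bibitem{nem}
A.~Nemirovski, A.~Juditsky, G.~Lan, and A.~Shapiro. Robust stochastic approximation approach to stochastic programming. \emph{SIAM Journal on Optimization}, 19:1574--1609, 2009.

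\bibitem{shallue}
C.~J. Shallue, J.~Lee, J.~Antognini, J.~Sohl-Dickstein, R.~Frostig, and G.~E. Dahl. Measuring the effects of data parallelism on neural network training. \emph{Journal of Machine Learning Research}, 20:1--49, 2019.

\bibitem{su}
W.~Su, S.~Boyd, and E.~J. Cand\`es. A differential equation for modeling Nesterov's accelerated gradient method: Theory and insights. \emph{Journal of Machine Learning Research}, 17, 2016.

\bibitem{wang}
J.-N. Wang, Z.~Huang, K.~Li, Z.~Wang, and L.~Wu. Momentum in large-batch training: Polyak enlarges the critical batch size, Nesterov improves data efficiency. arXiv:2609.02728, 2026.

\bibitem{wu}
J.~Wu, D.~Zou, Z.~Chen, V.~Braverman, Q.~Gu, and S.~M. Kakade. Finite-sample analysis of learning high-dimensional single ReLU neuron. In \emph{International Conference on Machine Learning}, 2023.

\bibitem{zhang19}
G.~Zhang, L.~Li, Z.~Nado, J.~Martens, S.~Sachdeva, G.~E. Dahl, C.~J. Shallue, and R.~Grosse. Which algorithmic choices matter at which batch sizes? Insights from a noisy quadratic model. In \emph{Advances in Neural Information Processing Systems}, volume~32, 2019.

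\bibitem{zhang25}
H.~Zhang, D.~Morwani, N.~Vyas, J.~Wu, D.~Zou, U.~Ghai, D.~Foster, and S.~Kakade. How does critical batch size scale in pre-training? arXiv:2410.21676, 2024.

\bibitem{zou}
D.~Zou, J.~Wu, V.~Braverman, Q.~Gu, and S.~M. Kakade. Benign overfitting of constant-stepsize SGD for linear regression. In \emph{Conference on Learning Theory}, 2021.

\end{thebibliography}
\end{document}
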